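\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\Be}{\mathrm{Beta}}
\newcommand{\PY}{\mathsf{PY}}
\newcommand{\Dir}{\mathsf{D}}
\newcommand{\Rd}{R^{\downarrow}}

\title{Sharp thresholds for exact representations of species sampling processes by Dirichlet finite mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mena, Merkatas, Nicoleris and Rodr\'iguez represent every proper species sampling process as the setwise conditional mean of a finite random measure. We ask when the finite measure can have the usual finite-mixture prior, with $m$ independent locations and symmetric Dirichlet weights of parameter $\gamma$. For a Pitman--Yor process with discount $\sigma\in[0,1)$ and concentration $\alpha$, this is possible if and only if $(m-1)\gamma\le\alpha+\sigma$. For a geometric process with a $\Be(a,b)$ length, $a\le1$, the condition is $\binom m2\gamma\le b$. The Pitman--Yor construction merges consecutive sticks. It also shows that, for $\sigma\ge0$, the Poisson--Dirichlet law with parameters $(\sigma',\alpha')$ is a coagulation of the one with parameters $(\sigma,\alpha)$ if and only if $\sigma'\le\sigma$ and $\alpha'+\sigma'\le\alpha+\sigma$. Finally, fix $\gamma$ and give $m$ a prior $(\pi_m)$ with $\pi_1>0$. The resulting mixture of finite mixtures is a coagulation of some Dirichlet process exactly when $\pi_m\le C^m/m!$ for some $C$, and of some Pitman--Yor process exactly when $m$ has an exponential moment.
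\end{abstract}

\noindent{\small\textbf{Keywords:} Bayesian nonparametrics; coagulation; convex order; mixture of finite mixtures; stick-breaking.}

\section{Introduction}

Bayesian mixture models draw their mixing measures from two kinds of priors. Nonparametric models, beginning with the Dirichlet process \citep{Ferguson1973}, use infinitely many atoms. Finite models use $m$ atoms and, most often, symmetric Dirichlet weights \citep{RG1997,MH2018}. Both kinds are \emph{proper species sampling processes} (SSPs), that is, random measures
\[
G=\sum_{j\ge1}w_j\delta_{\theta_j},\qquad w_j\ge0,\qquad \sum_{j\ge1}w_j=1\quad\text{a.s.},
\]
whose locations $\theta_j$ are i.i.d.\ from a diffuse law $G_0$ on a Polish space and independent of $\bw=(w_j)$. We keep $G_0$ fixed throughout.

The weights are commonly specified by stick-breaking,
\begin{equation}\label{eq:sb}
w_j=v_jT_{j-1},\qquad T_j=\prod_{l\le j}(1-v_l),\qquad T_0=1.
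\end{equation}
Independent lengths $v_j\sim\Be(a_j,b_j)$ give the priors of \citet{IJ2001}, and a single length $v_j\equiv v\sim\Be(a,b)$ gives the geometric process \citep{FMW2010}. The two-parameter law $\PY(\sigma,\alpha)$ has independent lengths $v_j\sim\Be(1-\sigma,\alpha+j\sigma)$, and its weights \eqref{eq:sb} are in size-biased order \citep[Section~3.2]{Pitman2006}. For $0\le\sigma<1$ and $\alpha>-\sigma$ it is the Pitman--Yor process, which is the Dirichlet process when $\sigma=0$. The remaining admissible parameters are $(\sigma,\alpha)=(-\gamma,m\gamma)$, with $\gamma>0$ and $m\in\mathbb N$. Their lengths are
\begin{equation}\label{eq:dirsticks}
v_i\sim\Be\big(1+\gamma,(m-i)\gamma\big)\quad(i<m),\qquad v_m=1,
\end{equation}
and they give the finite-mixture prior with $m$ atoms and $\mathrm{Dirichlet}(\gamma,\dots,\gamma)$ weights. We denote this prior by $\Dir(m,\gamma)$.

\citet{MMNR2025} connect the infinite and finite settings by an exact identity. Starting from the slice construction of \citet{KGW2011}, they draw an index $K$ and reweight the first $K$ atoms of $G$. This produces a finite measure $G^\star$ with
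\begin{equation}\label{eq:exact}
\EE[G^\star(A)\mid G]=G(A)\quad\text{a.s., for every Borel set }A.
\end{equation}
\citet{MMNR2026} determine which laws of $K$ this scheme can realize. In both papers the finite weights are tilted copies of the original ones, and $K$ is distinguished from the number of components in a classical finite mixture. This suggests asking how far the identity can be strengthened: can $G^\star$ have the classical finite-mixture prior itself?

Given two SSP laws, we say that $\mathsf P^\star$ \emph{represents} $\mathsf P$ if some pair $G\sim\mathsf P$, $G^\star\sim\mathsf P^\star$ satisfies \eqref{eq:exact}. No restriction is placed on how the pair is built. We call $\mathsf P^\star$ a \emph{coagulation} of $\mathsf P$ if the weights can be coupled so that those of $\mathsf P^\star$ are, up to order, the sums of those of $\mathsf P$ over the blocks of a random partition of the labels. Every coagulation yields a representation (Lemma~\ref{lem:place}).

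Several coagulations are known. Colouring the atoms of $\PY(0,\alpha)$ at random with $m$ colours gives the weights of $\Dir(m,\alpha/m)$, the approximation studied by \citet{IZ2002}. \citet{Pitman1999} lowers the discount at a fixed concentration. \citet{DGM2006} lower the concentration by one, and \citet{GP2007} vary it continuously when $\sigma=0$. These results come with explicit fragmentations, and the dualities have been extended by \citet{HJL2006} and \citet{James2025}. In the direction of \eqref{eq:exact}, \citet{LP2018} prove that Dirichlet means decrease in convex order as the concentration grows. We know of no earlier necessary and sufficient condition on the parameters for either relation.

We show that $\Dir(m,\gamma)$ represents a Pitman--Yor process exactly when $(m-1)\gamma\le\alpha+\sigma$, and a geometric process with $a\le1$ exactly when $\binom m2\gamma\le b$ (Theorem~\ref{thm:threshold}). The thresholds remain sharp for a random number of atoms that is independent of $G$, and they give the best attainable mean square error. As $m$ grows, this error vanishes for the Dirichlet process, has a positive limit when $\sigma>0$, and tends to the error of a single atom for the geometric process.

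Two classifications follow. Theorem~\ref{thm:family} decides which two-parameter laws represent which others and, for $\sigma\ge0$, which are coagulations of $\PY(\sigma,\alpha)$. In particular, merging atoms can raise the concentration, which no composition of the four coagulations described above can do. Theorem~\ref{thm:mfm} lets the number of atoms depend on $G$. Among mixtures of finite mixtures with fixed $\gamma$ and positive mass at $m=1$, it identifies those that arise by merging a Dirichlet or a Pitman--Yor process.

\section{From sticks to blocks}\label{sec:merge}

We first reduce \eqref{eq:exact} to a question about weights. Write $w_{(1)}\ge w_{(2)}\ge\cdots$ for the ranked weights of $G$, and put
\[
\Rd_k(G)=\Rd_k(\bw)=\sum_{j>k}w_{(j)}.
\]
Under \eqref{eq:sb} we have $\Rd_k\le T_k$.

\begin{lemma}\label{lem:place}
The law $\mathsf P^\star$ represents $\mathsf P$ in each of the following cases.
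\begin{enumerate}
\item $\mathsf P^\star$ is a coagulation of $\mathsf P$.
\item For some $m$, the weights can be coupled so that, a.s., $\bw^\star$ has at most $m$ positive entries and $\Rd_k(\bw^\star)\le\Rd_k(\bw)$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to attach distinct random labels $J_i$ to the positive entries $w_i^\star$ so that
\begin{equation}\label{eq:labels}
\EE\Big[\sum_i w_i^\star\,\mathbb I(J_i=j)\Bigm|\bw\Big]=w_j,\qquad j\ge1.
\end{equation}
Indeed, draw $(\theta_j)$ independently of all these variables and set $G^\star=\sum_iw_i^\star\delta_{\theta_{J_i}}$. Since the labels are distinct, the locations of $G^\star$ are i.i.d.\ and independent of $\bw^\star$. Thus $G^\star\sim\mathsf P^\star$, and \eqref{eq:labels} gives \eqref{eq:exact}.

\smallskip\noindent\textbf{(1)} In the block with sum $w_i^\star$, choose $J_i=j$ with probability $w_j/w_i^\star$.

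\smallskip\noindent\textbf{(2)} If $\bw$ has infinitely many positive entries, merge those of rank above $N$, where $N\ge m$ is the least integer with $\Rd_N(\bw)\le w_{(m)}$. This leaves $\Rd_1,\dots,\Rd_m$ unchanged. In either case we now have a finite positive vector that is majorized by $\bw^\star$, padded with zeros. By the theorem of Hardy, Littlewood, P\'olya and Rado, it is a convex combination of permutations of the padded vector \citep[Chapter~2]{MOA2011}. Choosing the coefficients of least Euclidean norm makes them measurable. Draw a permutation with these probabilities. If an entry is sent to the merged block, choose its label within that block with probability proportional to $w_j$.
\end{proof}

Our construction works on a logarithmic scale. For $v\sim\Be(a,b)$, the variable $-\log(1-v)$ has density proportional to $e^{-bt}(1-e^{-t})^{a-1}$. Let $h_{a,b}$ be its hazard rate. In particular, $h_{1,b}\equiv b$.

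\begin{lemma}\label{lem:hazard}
If $a\le\min(1,a')$, $b\ge b'$ and $0<t\le t'$, then $h_{a',b'}(t')\le h_{a,b}(t)$.
\end{lemma}

\begin{proof}
Dividing the survival function by the density gives
\[
\frac1{h_{a,b}(t)}=\int_0^\infty e^{-bs}\,r(t,s)^{a-1}\,\mathrm ds,
\qquad r(t,s)=1+\frac{1-e^{-s}}{e^t-1}.
\]
Since $r(t,s)\ge r(t',s)\ge1$, we have $r(t,s)^{a-1}\le r(t',s)^{a-1}\le r(t',s)^{a'-1}$. Also $e^{-bs}\le e^{-b's}$.
\end{proof}

\begin{theorem}\label{thm:merge}
Let $\mathsf P$ be a proper SSP law with independent lengths $v_j\sim\Be(a_j,b_j)$, $j\ge1$. For $1\le m\le\infty$, let $\mathsf P^\star$ have independent lengths $\Be(a_i',b_i')$, $1\le i<m$, followed by a length equal to one if $m<\infty$. Suppose that
\begin{equation}\label{eq:cond}
a_j\le\min(1,a_i')\quad\text{and}\quad b_j\ge b_i'\qquad\text{whenever } i<m\text{ and } i\le j.
\end{equation}
Then $\mathsf P^\star$ is a coagulation of $\mathsf P$, with blocks made of consecutive sticks. In particular, it represents $\mathsf P$.
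\end{theorem}

The blocks come from an explicit rule. Put $Y_j=-\log(1-v_j)$ and read the sticks in order. When block $i<m$ currently holds the sticks $n+1,\dots,j$, close it with probability
\begin{equation}\label{eq:rule}
\frac{h_{a_i',b_i'}(Y_{n+1}+\dots+Y_j)}{h_{a_j,b_j}(Y_j)}.
\end{equation}
Otherwise add stick $j+1$ to it. If $m<\infty$, block $m$ takes all remaining sticks.

\begin{proof}
Block $i$ contains only sticks $j\ge i$, so \eqref{eq:rule} is at most one by Lemma~\ref{lem:hazard}. Condition on everything observed up to the closing of block $i-1$, say at stick $n$, with $n=0$ when $i=1$. The later $Y_j$ are still independent, with their original laws.

Put $S_j=Y_{n+1}+\dots+Y_j$ for $j\ge n$. Properness gives $S_j\to\infty$. Let $N$ be the stick at which block $i$ closes and let $Z=S_N$, with $N=Z=\infty$ if it never closes. Write $f_j$ and $\bar F_j$ for the density and survival function of $Y_j$, and set $\mu_j(\mathrm ds)=\PP(N>j,\,S_j\in\mathrm ds)$. On $(0,\infty)$, the law of $Z$ has density
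\begin{align*}
&\sum_{j\ge n}\int_{[0,t)}\mu_j(\mathrm ds)\,f_{j+1}(t-s)\,\frac{h_{a_i',b_i'}(t)}{h_{a_{j+1},b_{j+1}}(t-s)}\\
&\qquad=h_{a_i',b_i'}(t)\sum_{j\ge n}\int_{[0,t)}\mu_j(\mathrm ds)\,\bar F_{j+1}(t-s)\\
&\qquad=h_{a_i',b_i'}(t)\sum_{j\ge n}\PP(N>j,\ S_j<t\le S_{j+1})
=h_{a_i',b_i'}(t)\,\PP(Z\ge t).
\end{align*}
It follows that $\PP(Z\ge t)=\exp(-\int_0^th_{a_i',b_i'})$. Hence $Z<\infty$ a.s., and $v_i'=1-e^{-Z}$ has conditional law $\Be(a_i',b_i')$. This law does not depend on the past, so the $v_i'$ are independent. Finally, block $i$ has weight
\[
T_n-T_N=v_i'\,T_n=v_i'\prod_{l<i}(1-v_l').\qedhere
\]
\end{proof}

Rule \eqref{eq:rule} is the thinning device of \citet{LS1979}, in the form used to compare counting processes with ordered failure rates \citep{Miller1979,Whitt1981}. Nested Poisson break points are also the basis of \citet{GP2007}. The next two sections show that, for Pitman--Yor processes, no other coupling reaches a two-parameter law that this rule misses.

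\section{Representation via Dirichlet weights}\label{sec:threshold}

The obstruction comes from realizations of $G$ whose mass sits almost entirely on a few atoms. Exactness forces $G^\star$ to be similarly concentrated on those realizations. The first inequality below is the elementary direction of majorization for a random vector, as in \citet{JP1999}.

\begin{lemma}\label{lem:obstruct}
If $(G,G^\star)$ satisfies \eqref{eq:exact}, then
\begin{equation}\label{eq:jensen}
\EE[\Rd_k(G^\star)\mid G]\le\Rd_k(G)\quad\text{a.s.},\qquad k\ge1.
\end{equation}
Moreover, let $H$ be an event of probability $p>0$ that is independent of $G$. Then, for all $\varepsilon_1,\dots,\varepsilon_d>0$,
\begin{equation}\label{eq:smallball}
\PP\Big(\Rd_k(G^\star)\le\frac{2d}{p}\,\varepsilon_k\text{ for all }k\le d\Bigm|H\Big)
\ge\frac12\,\PP\big(\Rd_k(G)\le\varepsilon_k\text{ for all }k\le d\big).
\end{equation}
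\end{lemma}

\begin{proof}
Almost surely, the conditional mean measure of $G^\star$ given $G$ agrees with $G$ on a countable generating algebra, and hence on all Borel sets. Apply this to a set $A$ of $k$ heaviest atoms of $G$. Since $G^\star(A^c)\ge\Rd_k(G^\star)$, we obtain \eqref{eq:jensen}.

Let $E$ be the event on the right of \eqref{eq:smallball}, and put $X=\sum_{k\le d}\Rd_k(G^\star)/\varepsilon_k$. By \eqref{eq:jensen}, $\EE[X\,\mathbb I_E]\le d\,\PP(E)$, so $\PP(E,\,X>2d/p)\le p\,\PP(E)/2$. Since $\PP(E\cap H)=p\,\PP(E)$, we get $\PP(H,\,X\le2d/p)\ge p\,\PP(E)/2$.
\end{proof}

A \emph{mixture of finite mixtures} (MFM) is a law $\sum_{m\ge1}\pi_m\Dir(m,\gamma_m)$, where $(\pi_m)$ is a probability mass function. We write $K$ for the number of atoms of a measure with this law.

\begin{theorem}\label{thm:threshold}
Consider pairs $(G,G^\star)$ that satisfy \eqref{eq:exact}, in which $G^\star\sim\sum_m\pi_m\Dir(m,\gamma_m)$ and $K$ is independent of $G$.
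\begin{enumerate}
\item Let $G$ be a proper SSP with independent lengths $v_j\sim\Be(a_j,b_j)$, where $a_j\le1$ and $b_j\ge b_1$ for all $j$. Such a pair exists if and only if
\[
(m-1)\gamma_m\le b_1\qquad\text{whenever }\pi_m>0.
\]
This covers $\PY(\sigma,\alpha)$ for $0\le\sigma<1$, with $b_1=\alpha+\sigma$.
\item Let $G$ be a geometric process with $v\sim\Be(a,b)$, where $a\le1$. Such a pair exists if and only if
\[
\binom m2\gamma_m\le b\qquad\text{whenever }\pi_m>0.
\]
\end{enumerate}
\end{theorem}

For a fixed number of atoms the independence requirement is vacuous, so the theorem decides exactly when $\Dir(m,\gamma)$ represents these priors. For random $K$, independence corresponds to the prescribed conditional index law of \citet{MMNR2026}. Exactness is required only after averaging over $K$.

\begin{proof}
\textbf{Sufficiency.} It is enough to treat a fixed $m$ and $\gamma=\gamma_m$, since we may draw $K$ independently of $G$ and then use the coupling for its value. For $m=1$, merge all atoms. Suppose that $m\ge2$.

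In case (1), the lengths \eqref{eq:dirsticks} have $a_i'=1+\gamma$ and $b_i'\le(m-1)\gamma\le b_j$. Thus \eqref{eq:cond} holds and Theorem~\ref{thm:merge} applies.

In case (2), let $v_1',\dots,v_{m-1}'$ be independent with the laws \eqref{eq:dirsticks}, and let $\bw^\star$ be the resulting weights. By Lemma~\ref{lem:hazard}, the hazard rate of $\min_{i<m}\{-\log(1-v_i')\}$ is
\[
\sum_{i<m}h_{1+\gamma,(m-i)\gamma}(t)\le\sum_{i<m}(m-i)\gamma=\binom m2\gamma\le b\le h_{a,b}(t).
\]
We can therefore couple $v$ with these lengths so that $v\le\min_{i<m}v_i'$. For $k<m$ this gives
\[
\Rd_k(\bw^\star)\le\prod_{i\le k}(1-v_i')\le(1-v)^k=\Rd_k(\bw),
\]
where the equality holds because geometric weights are decreasing. For $k\ge m$ the left side is zero. Lemma~\ref{lem:place}(2) now applies.

\smallskip\noindent\textbf{Necessity.} Fix $m\ge2$ with $\pi_m>0$ and put $\gamma=\gamma_m$. Given $K=m$, the vector $(w^\star_{(2)},\dots,w^\star_{(m)})$ has density proportional to $\prod_{i\le m}y_i^{\gamma-1}$ on its support, where $y_1=1-y_2-\dots-y_m\in[1/m,1]$. The factor $y_1^{\gamma-1}$ is bounded, so
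\begin{equation}\label{eq:dirball}
\PP\big(w^\star_{(k+1)}\le x_k\text{ for all }k<m\bigm|K=m\big)\le C_{m,\gamma}\prod_{k<m}x_k^{\gamma}.
\end{equation}
We use \eqref{eq:smallball} with $H=\{K=m\}$ and let $\varepsilon\downarrow0$. The constants $c,C>0$ below do not depend on $\varepsilon$.

In case (1), take $d=1$ and $\varepsilon_1=\varepsilon$. The right side of \eqref{eq:smallball} is at least $\frac12\PP(1-v_1\le\varepsilon)\ge c\,\varepsilon^{b_1}$. Since $w^\star_{(k+1)}\le\Rd_1(G^\star)$ for all $k\ge1$, \eqref{eq:dirball} bounds the left side by $C\varepsilon^{(m-1)\gamma}$. Hence $(m-1)\gamma\le b_1$.

In case (2), take $d=m-1$ and $\varepsilon_k=\varepsilon^k$. The right side equals $\frac12\PP(1-v\le\varepsilon)\ge c\,\varepsilon^b$. Since $w^\star_{(k+1)}\le\Rd_k(G^\star)$, the left side is at most $C\varepsilon^{\gamma(1+2+\dots+(m-1))}$. Hence $\binom m2\gamma\le b$.
\end{proof}

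\begin{remark}
Part (1) fails for large $m$ if $a_1>1$. Suppose that $\Dir(m,\gamma)$ represents the law of $G$, with $(m-1)\gamma=b_1$. By \eqref{eq:jensen} and Jensen's inequality,
\[
\EE\big(\varepsilon-(1-v_1)\big)_+\le\EE\big(\varepsilon-\Rd_1(G^\star)\big)_+\le\frac{\EE\big(\varepsilon-(1-v_1')\big)_+}{1-\varepsilon},
\]
where $v_1'\sim\Be(1+\gamma,b_1)$ is a size-biased pick from $\bw^\star$. Dividing by $\varepsilon^{b_1+1}$ and letting $\varepsilon\downarrow0$ gives $B(1+\gamma,b_1)\le B(a_1,b_1)$. Thus $a_1\le1+b_1/(m-1)$.
\end{remark}

\begin{remark}
The quadratic condition is necessary whenever $\PP(v_1=\dots=v_{m-1}\ge1-\varepsilon)\ge c\,\varepsilon^b$, by the same proof. It therefore applies to the Dirichlet-driven lengths of \citet{GM2023} with $\Be(1,b)$ marginals, however small their positive probability of a tie.
\end{remark}

\subsection{Mean square comparisons}

Let $\rho=\EE\sum_jw_j^2$ be the tie probability of $G$, so that $\mathrm{Var}\,G(A)=\rho\,G_0(A)G_0(A^c)$. The tie probability of $\Dir(m,\gamma)$ is $(1+\gamma)/(1+m\gamma)$. By \eqref{eq:exact}, every representation by $\Dir(m,\gamma)$ therefore satisfies
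\[
\EE\big[(G^\star(A)-G(A))^2\big]=\Big(\frac{1+\gamma}{1+m\gamma}-\rho\Big)\,G_0(A)G_0(A^c).
\]
The factor in parentheses is nonincreasing in $\gamma$. Its least possible value, $e_m$, is thus attained at the threshold of Theorem~\ref{thm:threshold}. For an independent random $K$, the least value is $\sum_m\pi_me_m$.

\medskip
{\it Dirichlet process.} Here
\[
e_m=\frac{\alpha^2}{(1+\alpha)(m-1+m\alpha)}.
\]
For $m\ge2$ the optimal parameter is $\gamma=\alpha/(m-1)$. The customary choice $\gamma=\alpha/m$ has error $\alpha/\{m(1+\alpha)\}$, which is larger by a factor tending to $1+1/\alpha$.

\medskip
{\it Geometric weights.} For $a\le1$,
\[
e_m=1-\rho-\frac{2b(m-1)}{m(m-1+2b)}\longrightarrow1-\rho=e_1 .
\]
Additional atoms eventually make the representation worse. Under the uniform prior on $v$ used by \citet{MMNR2025}, $\rho=2\log2-1$. The minimum of $e_m$ is then $5/3-2\log2\approx0.28$, attained at $m=2$ and $m=3$.

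\medskip
{\it Pitman--Yor process.} With $\beta=\alpha+\sigma$,
\[
e_m=\frac{\sigma\beta}{(1+\alpha)(1+\beta)}+\frac{\beta^2}{(1+\beta)(m-1+m\beta)}.
\]
When $\sigma>0$, no number of atoms removes the first term.

\section{Ordering the two-parameter family}\label{sec:family}

For $\Dir(m,\gamma)=\PY(-\gamma,m\gamma)$, the sum of the two parameters is $(m-1)\gamma$. The Pitman--Yor threshold is thus a comparison of two such sums, and it extends to the whole family.

\begin{theorem}\label{thm:family}
Let $(\sigma,\alpha)$ and $(\sigma',\alpha')$ be admissible parameters.
\begin{enumerate}
\item If $\sigma\ge0$, the following are equivalent:
\begin{enumerate}
\item $\PY(\sigma',\alpha')$ is a coagulation of $\PY(\sigma,\alpha)$;
\item $\PY(\sigma',\alpha')$ represents $\PY(\sigma,\alpha)$;
\item $\sigma'\le\sigma$ and $\alpha'+\sigma'\le\alpha+\sigma$.
\end{enumerate}
\item If $\PY(\sigma,\alpha)=\Dir(m,\gamma)$, then $\PY(\sigma',\alpha')$ represents it if and only if $\PY(\sigma',\alpha')=\Dir(m',\gamma')$ with $m'\le m$ and $(m'-1)\gamma'\le(m-1)\gamma$.
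\end{enumerate}
\end{theorem}

\begin{proof}
We first show that any representation forces $\alpha'+\sigma'\le\alpha+\sigma$. The first length $v_1'$ of $G^\star$ is a size-biased pick from its weights. Together with \eqref{eq:smallball} for $d=p=1$, this gives
\[
\tfrac12\,\PP(v_1\ge1-\varepsilon)\le\PP\big(\Rd_1(G^\star)\le2\varepsilon\big)\le\frac{\PP(v_1'\ge1-2\varepsilon)}{1-2\varepsilon}.
\]
As $\varepsilon\downarrow0$, the outer terms have orders $\varepsilon^{\alpha+\sigma}$ and $\varepsilon^{\alpha'+\sigma'}$. This includes the one-atom laws, for which the exponent is zero. The inequality follows.

\smallskip\noindent\textbf{(1)} Under (c), we have $1-\sigma\le\min(1,1-\sigma')$ and $\alpha'+i\sigma'\le\alpha+i\sigma\le\alpha+j\sigma$ for $1\le i\le j$. Theorem~\ref{thm:merge} gives (a), and (a) implies (b) by Lemma~\ref{lem:place}.

Assume (b), and suppose that $\sigma'>\sigma$. Then $\sigma'>0$, so $k^{1/\sigma'}w^\star_{(k)}$ has a positive limit a.s.\ \citep[Section~3.3]{Pitman2006}. By Fatou's lemma, $\liminf_kk^{1/\sigma'-1}\,\EE\Rd_k(G^\star)>0$. On the other hand, \eqref{eq:jensen} gives
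\[
\EE\Rd_k(G^\star)\le\EE T_k=\prod_{j\le k}\frac{\alpha+j\sigma}{\alpha+j\sigma+1-\sigma}.
\]
The product is $O(k^{1-1/\sigma})$ when $\sigma>0$, and exponentially small when $\sigma=0$. This contradiction proves (c).

\smallskip\noindent\textbf{(2)} Since $\Rd_m(G)=0$, \eqref{eq:jensen} shows that $G^\star$ has at most $m$ atoms. With the first paragraph, this proves necessity.

For sufficiency we may assume $m'\ge2$. We couple two P\'olya urns, with $m$ and $m'$ colours and initial weight $\gamma$ and $\gamma'$ per colour. After $n$ draws, let $\lambda_1\ge\dots\ge\lambda_m$ be the ranked counts in the first urn, and put
\[
S_k=\lambda_1+\dots+\lambda_k,\qquad F_k=\frac{S_k+k\gamma}{n+m\gamma}.
\]
Primes denote the same quantities for the second urn, with $\lambda_k'=0$ for $k>m'$. At each step take one uniform variable $U$. In the first urn draw the colour of rank $\min\{k:U\le F_k\}$, and in the second the colour of rank $\min\{k:U\le F_k'\}$.

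We claim that the inequalities $S_k\le S_k'$ persist. They are trivial for $k\ge m'$. Each sum grows by zero or one at a step, so we need only consider $k<m'$ with $S_k=S_k'$. Let $l\ge k$ be the last rank with $\lambda_l=\lambda_k$. The sum $S_k$ grows exactly when the colour drawn has count at least $\lambda_k$, that is, when $U\le F_l$. From $S_{k-1}\le S_{k-1}'$ we get $\lambda_k'\le\lambda_k$, and therefore
\[
S_l'\le S_k'+(l-k)\lambda_k'\le S_l\le S_l'.
\]
Hence $S_l'=S_l=:S$ and $\lambda_l'=\lambda_k'$. If $l\ge m'$, every colour of the second urn has count at least $\lambda_k'$, so $S_k'$ grows surely. If $l<m'$, it grows whenever $U\le F_l'$, and it remains to check that $F_l\le F_l'$.

Put $g=(m-1)\gamma/(m'-1)$, so that $g\ge\max(\gamma,\gamma')$. Since $S\ge ln/m'$, the function $x\mapsto(S+lx)/(n+m'x)$ is nonincreasing. Thus $F_l'\ge(S+lg)/(n+m'g)$. Moreover, $m'\le m$ gives $(m'-l)g\le(m-l)\gamma$. Comparing odds,
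\[
\frac{F_l}{1-F_l}=\frac{S+l\gamma}{n-S+(m-l)\gamma}\le\frac{S+lg}{n-S+(m'-l)g}\le\frac{F_l'}{1-F_l'}.
\]
This proves the claim. After division by $n$, the ranked counts converge a.s.\ to ranked symmetric Dirichlet vectors $\bw$ and $\bw^\star$, with $\Rd_k(\bw^\star)\le\Rd_k(\bw)$ for all $k$. Lemma~\ref{lem:place}(2) completes the proof.
\end{proof}

In part (2), representation is strictly weaker than coagulation: when $m'=m\ge2$ and $\gamma'<\gamma$, no atoms can be merged. In part (1), discount can be exchanged for concentration one for one, and at no better rate. For example, the excursion lengths of Brownian motion on $[0,1]$, including the unfinished one, are the weights of $\PY(1/2,0)$. They can be grouped into the weights of a Dirichlet process of concentration $\alpha'$ exactly when $\alpha'\le1/2$.

The theorem also transfers inequalities. Let $G\sim\PY(\sigma,\alpha)$ with $\sigma\ge0$, and let $G^\star$ be a Dirichlet process of concentration $\alpha+\sigma$. By Jensen's inequality, $\EE\varphi(\int f\,\mathrm dG)\le\EE\varphi(\int f\,\mathrm dG^\star)$ for every bounded measurable $f$ with values in $\mathbb R^d$ and every convex $\varphi:\mathbb R^d\to\mathbb R$.

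\section{Coagulation and mixtures of finite mixtures}\label{sec:mfm}

The MFM of \citet{MH2018} uses the same $\gamma$ for all $m$. If $(\pi_m)$ has unbounded support, this law cannot represent any prior in Theorem~\ref{thm:threshold} with $K$ independent of $G$. In \citet{MMNR2025}, however, the index depends on the weights, and such dependence changes the answer.

For an example, recall that the break points $T_1,T_2,\dots$ of $\PY(0,\alpha)$ form a Poisson process of intensity $\alpha\,\mathrm dx/x$ on $(0,1)$. Let $\lambda\le\alpha$ and keep $T_j$ with probability $\lambda T_j/\alpha$. The retained points form a Poisson process of rate $\lambda$. Their spacings are the weights of the MFM with $\gamma=1$ and $K-1\sim\mathrm{Poisson}(\lambda)$, as noted by \citet{MH2018}. In general, the tail of $K$ decides whether a coagulation exists.

\begin{theorem}\label{thm:mfm}
Let $\mathsf P^\star=\sum_m\pi_m\Dir(m,\gamma)$, with $\gamma>0$ fixed and $\pi_1>0$.
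\begin{enumerate}
\item $\mathsf P^\star$ is a coagulation of some Dirichlet process if and only if there is a constant $C$ with $\pi_m\le C^m/m!$ for all $m$. Every sufficiently large concentration then works.
\item $\mathsf P^\star$ is a coagulation of some $\PY(\sigma,\alpha)$ with $0\le\sigma<1$ if and only if $\sum_m\pi_me^{tm}<\infty$ for some $t>0$. Every $\sigma\in[\gamma/(\gamma+t),1)$ then works for all sufficiently large $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Necessity in (1).} Merging can only lower the probability that $m$ draws are all distinct. Under $\PY(0,\alpha)$ this probability is at most $\alpha^{m-1}/(m-1)!$. Under $\Dir(m,\gamma)$ it equals
\[
\frac{m!\,\gamma^m}{\prod_{i=0}^{m-1}(m\gamma+i)}\ge\Big(\frac{\gamma}{e(1+\gamma)}\Big)^m.
\]
Hence $m!\,\pi_m\le m\,\alpha^{m-1}\{e(1+\gamma)/\gamma\}^m$.

\smallskip\noindent\textbf{Necessity in (2).} Put $c=2(1+\gamma)/\gamma$. Given $K=m$, Markov's inequality gives $\sum_i(w_i^\star)^2\le c/m$ with probability at least $1/2$. Merging cannot lower the sum of squares, so $\sum_jw_j^2\le c/m$ on that event. For $k=\lfloor m/(4c)\rfloor$, the Cauchy--Schwarz inequality then gives $w_1+\dots+w_k\le1/2$. Thus, for every positive integer $s$,
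\begin{align*}
\frac{\pi_m}2\le\PP\big(T_k\ge\tfrac12\big)\le2^s\,\EE T_k^s
&=2^s\prod_{j=1}^k\prod_{i=0}^{s-1}\Big(1-\frac{1-\sigma}{\alpha+j\sigma+1-\sigma+i}\Big)\\
&\le2^s\exp\Big\{-s(1-\sigma)\sum_{j=1}^k\frac1{|\alpha|+j+s}\Big\}.
\end{align*}
Choose $\eta>0$ with $(1-\sigma)\log(1+1/\eta)>1$, and take $s=\lfloor\eta k\rfloor$. The last sum tends to $\log(1+1/\eta)$. So $\pi_m\le2(2/e)^s$ for large $m$, and $\pi_m$ decays exponentially.

\smallskip\noindent\textbf{Sufficiency.} Say that $m$ has \emph{cost} $L\ge1$ if the law
\[
L^{-1}\Dir(m,\gamma)+(1-L^{-1})\Dir(1,\gamma)
\]
is a coagulation of $\PY(\sigma,\alpha)$. Suppose that each $m\ge2$ has cost $L_m$, with $\sum_{m\ge2}\pi_mL_m\le1$. Apply the $m$th coagulation with probability $\pi_mL_m$, and otherwise merge all atoms. The result has law $\mathsf P^\star$.

By Theorem~\ref{thm:merge}, $m$ has cost one as soon as $\alpha+\sigma\ge(m-1)\gamma$. It therefore suffices to find costs $\bar L_m$, valid for all $m\ge2$ and all $\alpha$ above a fixed level, such that $\sum_m\pi_m\bar L_m<\infty$. Indeed, use cost one where it is available and $\bar L_m$ elsewhere. As $\alpha\to\infty$, dominated convergence gives $\sum_{m\ge2}\pi_mL_m\to1-\pi_1<1$.

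\smallskip\noindent\emph{Costs for (1).} Let $r\ge1$ and $b\ge2r$. The density of $\Be(1+\gamma,b)$ with respect to $\Be(1,r)$ is
\[
\frac{v^\gamma(1-v)^{b-r}}{r\,B(1+\gamma,b)}\le\frac{v^\gamma e^{-bv/2}}{r\,B(1+\gamma,b)}\le\frac{c_\gamma b}{r},
\]
where $c_\gamma$ depends only on $\gamma$. Here we used $\sup_vv^\gamma e^{-bv/2}=O(b^{-\gamma})$ and $1/B(1+\gamma,b)=O(b^{1+\gamma})$ for $b\ge2$.

Let $P_m$ be the joint law of the lengths \eqref{eq:dirsticks}. Form $Q_m$ by replacing the law of the $i$th length with $\Be(1,r)$ whenever $(m-i)\gamma>2r$. The beta laws in $Q_m$ have first parameter at least one and second parameter at most $2r$. By Theorem~\ref{thm:merge}, merging the sticks of $\PY(0,\alpha)$ produces lengths with law $Q_m$ for every $\alpha\ge2r$. Also
\[
\frac{\mathrm dP_m}{\mathrm dQ_m}\le\bar L_m:=\prod_{2r/\gamma<l<m}\frac{c_\gamma\gamma l}{r}\le C_{r,\gamma}\,m!\,\Big(\frac{c_\gamma\gamma}{r}\Big)^m.
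\]
Keep the merged weights with probability $\bar L_m^{-1}\,\mathrm dP_m/\mathrm dQ_m$, and otherwise merge them all. This shows that $m$ has cost $\bar L_m$. For $r=\max(1,2Cc_\gamma\gamma)$ we get $\pi_m\bar L_m=O(2^{-m})$.

\smallskip\noindent\emph{Costs for (2).} Let $\sigma\in[\gamma/(\gamma+t),1)$ and $\alpha\ge1$, and put $b_j=\alpha+j\sigma$. Modify $\PY(\sigma,\alpha)$ by raising $b_j$ to $b=1+m\gamma$ whenever $b_j<b$. This affects only a finite initial segment $j\le n$, so the modified law is proper. By Theorem~\ref{thm:merge}, $\Dir(m,\gamma)$ is a coagulation of it.

With $\psi$ the digamma function, for $x>1$ we have
\[
-\frac{\mathrm d}{\mathrm dx}\log B(1-\sigma,x)=\psi(x+1-\sigma)-\psi(x)\le(1-\sigma)\psi'(x)\le\frac{1-\sigma}{x-1}.
\]
The density of the modified lengths with respect to the original ones is therefore at most
\[
\prod_{j\le n}\frac{B(1-\sigma,b_j)}{B(1-\sigma,b)}
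\le\prod_{j\le n}\Big(\frac{b-1}{b_j-1}\Big)^{1-\sigma}
\le\Big(\frac{(m\gamma/\sigma)^n}{n!}\Big)^{1-\sigma}
\le e^{m\gamma(1-\sigma)/\sigma}\le e^{tm}.
\]
Accept the original lengths with probability $e^{-tm}$ times this density. On acceptance, merge them into $\Dir(m,\gamma)$ weights, and on rejection merge all atoms. Hence $m$ has cost $\bar L_m=e^{tm}$, which is summable against $(\pi_m)$.
\end{proof}

For every $\gamma$, a Poisson prior on $K-1$ thus gives a coagulation, and hence an exact representation, of a Dirichlet process. A geometric prior on $K$ gives a coagulation of a Pitman--Yor process but of no Dirichlet process. A prior with a polynomial tail gives a coagulation of neither.

\section{Conclusions}

The finite stage of an exact representation can be an ordinary Dirichlet finite mixture. For the priors in Theorem~\ref{thm:threshold}, the thresholds say exactly when, and their necessity holds for every coupling with a fixed or independent number of atoms. They separate the Dirichlet, Pitman--Yor and geometric processes, to which the construction of \citet{MMNR2025} applies equally. Among these, with $a\le1$ in the geometric case, only the Dirichlet process has such representations with vanishing mean square error.

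Exactness has the same meaning here as in that work. A sample from $G$ is reproduced by drawing a conditionally independent copy of $G^\star$ for each observation. Sharing one copy across the sample gives the finite-mixture model, whose posterior is in general different.

We have not determined the thresholds when the first beta parameter exceeds one, or the least concentration in Theorem~\ref{thm:mfm}. The necessary conditions in that theorem concern coagulations, and we make no claim that they hold for other representations with a dependent index.

\end{document}
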